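# Three well-chosen experiments identify a Markov link exactly when its zero pattern is planar and sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

Two categorical measurements $X$ and $Y$ are never made on the same individual, but both are made in a common series of experiments. The conditional law of $Y$ given $X$, called the link, is the same in every experiment. With fewer experiments than values of $X$, the link can in general only be bounded. We ask exactly which links are nonetheless identified. Some choice of three experiments identifies a link if and only if its zero pattern satisfies a counting condition and an associated two-dimensional complex embeds in the plane. This can be tested in polynomial time, whereas the same question is NP-hard for every fixed number of experiments from four upward. When each value of $X$ yields at most two values of $Y$, we find the least number of experiments exactly. We also give an exact set-cover formula for the number of experiments at which every design in general position succeeds.

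## 1 Introduction

Unpaired measurement integration tries to recover the relationship between two measurements from samples that contain only one of them. Loper *et al* [1] assume that each sample also records an experiment $L$, with $L$ and $Y$ independent given $X$. The data then determine $\alpha=p(x|\ell)$ and the product $\alpha\beta$, where $\beta=p(y|x)$ is the link. If $\alpha$ has full column rank, $\beta$ is recovered as in ecological regression [2]. Otherwise one usually settles for bounds [3], such as the Markov Link Intervals of [1].

The rank condition is not necessary. In the simulations of [1], fifteen experiments recover a deterministic link on twenty types. The reason is that the other solutions of the linear equations have negative entries. This raises a question: for a given number of experiments, exactly which links can have all of their Markov Link Intervals shrink to points?

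Several lines of work come close. Mascherpa *et al* [4] characterize uniqueness for an estimator of a transition matrix from given aggregate data; their explicit spanning condition needs as many experiments as states. Schur *et al* [5] identify sparse linear effects from unpaired data. Donoho and Tanner [6] relate unique nonnegative solutions to neighborly polytopes. Applied column by column, their theory shows that $2c+1$ experiments suffice when each column of $\beta$ has at most $c$ nonzero entries. Convex piecewise affine functions are also known to describe extremal ways of splitting a fixed measure [7, 8]. These results do not classify the zero patterns that a given number of experiments can identify.

In this paper we give that classification for two and three experiments, and for any number when each row of $\beta$ has at most two nonzero entries. The main tool is a correspondence with scene analysis, which asks when a drawing is the projection of a polyhedral surface [9, 10, 11]. The drawing here consists of the posteriors $p(\ell|x)$. Identification requires a surface that is convex and whose defining equations are independent. Steinitz's theorem [12] supplies convexity over special drawings, and Whiteley's theorem [10] supplies independence over generic ones. We show that both can be had at once.

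From four experiments onward, the general problem is NP-hard. Hardness is known for realizing 4-polytopes [13] and for embedding complexes in $\mathbb R^3$ [14, 15]. Those results do not apply directly: the first relies on special positions, while identification is an open condition, and the others do not impose convexity. Our reduction adapts a subdivision argument of Adiprasito and Izmestiev [16]. Finally, we find the exact threshold for an experimenter who cannot choose the design.

## 2 Formal problem statement and notation

We use the model $p(\ell,x,y)=\pi_\ell\alpha_{\ell x}\beta_{xy}$ of [1], with $\pi$ strictly positive. We call the values of $X$ *types*, the values of $Y$ *labels*, and the right-stochastic matrix $\alpha$ a *design* with $d=N_L$ experiments. Throughout, $N_X,N_Y\ge2$ and $\beta$ has no zero column.

We observe $n$ samples of $(L,X)$ and $m$ samples of $(L,Y)$. Let $\hat\Theta$ be the set of parameters whose log likelihood is within $\log(n+m)$ of the maximum. The Markov Link Interval for $\beta_{xy}$ runs from the infimum to the supremum of that entry over $\hat\Theta$.

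A design *identifies* $\beta$ if no other right-stochastic $\beta'$ satisfies $\alpha\beta'=\alpha\beta$. The competitor $\beta'$ is unrestricted, so the analyst is not told where the zeros are. Let $\nu(\beta)$ be the least number of experiments in a design that identifies $\beta$. A design is in *general position* if any $\min(d,N_X)$ of its columns are linearly independent.

The *support* of a label is $C_y=\{x:\beta_{xy}>0\}$. For a nonempty set $T$ of labels, put
$$e(T)=\sum_{y\in T}|C_y|-\Big|\bigcup_{y\in T}C_y\Big|.$$
This counts the degrees of freedom for moving mass among the nonzero entries in these columns. Call $\beta$ *$d$-sparse* if
$$e(T)\le d(|T|-1)\quad\text{for all nonempty }T,$$
with strict inequality whenever the supports of the labels in $T$ are not all equal. Let $\kappa(\beta)$ be the least such $d$.

## 3 The number of experiments needed to identify $\beta$

Identification decides whether the intervals collapse.

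**Lemma 1** (Collapse of the intervals)**.** *Let $n,m\to\infty$ with $\log(n/m)$ bounded. If $\alpha$ identifies $\beta$, then so does every nearby design, and all interval endpoints are within $O_P(\sqrt{\log n/n})$ of the true entries. Otherwise, with probability tending to one, some interval is wider than a positive constant.*

There is a simple obstruction to identification.

**Lemma 2** (Counting bound)**.** $\nu(\beta)\ge\max(2,\kappa(\beta))$.

A second obstruction is topological. Delete repetitions from the list of supports, and call a support *large* if it has at least three types. Define a simplicial complex $\Gamma(\beta)$ as follows:

- Discard each type that lies in one large support and in no other support. The remaining types are vertices.
- Join $x$ to $x'$ whenever $\{x,x'\}$ is a support or the intersection of two supports.
- For each large support $C$, add a vertex $z_C$ and the cone from $z_C$ over the subgraph induced on the remaining types of $C$.

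Our main result says that for three experiments there are no further obstructions.

**Theorem 3** (Two and three experiments)**.**

1. *$\nu(\beta)=2$ if and only if no large support is repeated and the types can be ordered so that every support is an interval and different supports meet at most in an endpoint of both.*
2. *$\nu(\beta)\le3$ if and only if $\beta$ is 3-sparse and $\Gamma(\beta)$ embeds in the plane.*

*Both conditions can be tested in polynomial time.*

When there are enough experiments relative to the number of labels per type, the topological obstruction disappears.

**Theorem 4** (Few labels per type)**.** *Let each row of $\beta$ have at most $s$ nonzero entries, where $s\ge2$, and let $d\ge2s$. Suppose that for $3\le t\le s$, no $t$ different supports have more than $d+1-t$ types in common. Then $\nu(\beta)\le d$ if and only if $\beta$ is $d$-sparse. Without the assumption on common types,*
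$$\kappa(\beta)\le\nu(\beta)\le\max(\kappa(\beta)+s-2,\ 2s).$$

For $s=2$ the assumption on common types is empty. In this case define the *confusion graph* to have one vertex per label and one edge for each type that yields two labels.

**Corollary 5** (Pairwise confusions)**.** *Let each row of $\beta$ have at most two nonzero entries. Outside the cases of Theorem 3, $\nu(\beta)=\max(4,\kappa(\beta))$. If the confusion graph has no parallel edges, then $\nu(\beta)\le3$ if and only if that graph is planar.*

Unless P = NP, Theorem 3 has no efficiently testable analogue for any larger number of experiments.

**Theorem 6** (Hardness from four experiments)**.** *For each fixed $d\ge4$, deciding whether $\nu(\beta)\le d$ is NP-hard, even when every support has at most $d$ types.*

So far the design has been chosen to suit the zero pattern. By Lemma 1, $\nu(\beta)$ is also the least $d$ for which a design with independent uniform rows succeeds with positive probability. We can ask instead for probability one; a similar distinction arises for maximum likelihood thresholds [17]. Let $\tau(\beta)$ be the least size of a set of at least two labels whose supports cover all types.

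**Theorem 7** (Uncontrolled designs)**.** *If $d\ge N_X-\tau(\beta)+2$, every design in general position identifies $\beta$. For every smaller $d$, a nonempty open set of designs fails to identify $\beta$.*

## 4 Examples

The first two examples revisit the simulations of [1], where $N_X=N_Y=20$ and $N_L=15$.

- **Perfect agreement.** If $Y=X$ then $\tau=N_X$. Almost every design with two experiments already identifies the link.
- **Positive links.** If $\beta$ has no zeros then $\nu=\kappa=N_X$. This includes independent $X$ and $Y$. The accurate estimates reported for that case in [1] therefore cannot be a consequence of identification.
- **Confusion of neighbors.** Let $N_X=N_Y=N\ge4$, with $\beta_{xy}>0$ exactly when $|x-y|\le1$. Supports have at most three types, so $\beta$ is 3-sparse. To embed $\Gamma$, put the types on a line and the cones alternately above and below it. Consecutive supports share two types, so $\nu=3$. Uncontrolled designs need $N-\lceil N/3\rceil+2$ experiments.
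- **Sparse but not planar.** A link with confusion graph $K_5$ is 3-sparse, yet $\nu=4$. For $K_k$ with $k\ge6$ we get $\nu=\lfloor k/2\rfloor+1$.
- **Planar but not sparse.** Take three labels, with each pair confused by two types. Then $\Gamma$ is an annulus, but $e(T)=6$ for the set of all three labels, and $\nu=4$. This is the truncated pyramid of scene analysis [9].

## 5 Implications for cell-types

In the application of [1], $X$ is a fine cell-type, $Y$ is a coarse Patch-seq class, and the experiments are Cre/Lox selections. Suppose each type always receives the same class. Then $\nu=2$ and $\tau=N_Y$. Two experiments suffice if their likelihood ratio puts the types in a strict order with each class consecutive. An arbitrary panel in general position is guaranteed to work only when it has at least $N_X-N_Y+2$ members.

Choosing a design requires a guess about which confusions occur. A design that identifies $\beta$ also identifies every link with additional zeros, so the guess need only include the true confusions. A wrong guess may leave the intervals wide, but does not affect their asymptotic coverage. Two cautions apply: we allow arbitrary mixtures of types as experiments, and we do not bound the constant in Lemma 1.

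## 6 Conclusions

Three experiments can identify a link exactly when its zero pattern passes a count and a planarity test. The least number of experiments is now known exactly for links with at most two labels per type, and the threshold for uncontrolled designs is known for all links. With more labels per type, Theorem 4 is exact only under its stated assumptions, and Theorem 6 limits what can be expected in general. It would be useful to know how well conditioned the smallest designs can be made.

## A Lifting details

The directions in which $\beta$ can move while remaining stochastic form the closed cone
$$\Omega=\{\Delta:\ \Delta\mathbf 1=0,\ \Delta_{xy}\ge0\text{ whenever }x\notin C_y\}.$$
So $\alpha$ identifies $\beta$ exactly when $\alpha\Delta\ne0$ for all nonzero $\Delta\in\Omega$. This condition depends on $\beta$ only through its supports, and additional zeros only shrink $\Omega$. By compactness of the unit sphere, it is open in $\alpha$.

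We apply the same condition to any real $d\times N_X$ matrix $a$, with columns $a_x$. It is unaffected by invertible row operations and by positive rescaling of columns. Call $a$ a *configuration* if its columns lie in an open half-space. Row operations turn any configuration into a positive design. Hence $\nu(\beta)\le d$ exactly when some configuration in $\mathbb R^d$ identifies $\beta$. We may then take it in general position, with $a_x=(1,p_x)$ and $p_x\in\mathbb R^{d-1}$.

A *lifting* of $a$ consists of numbers $h_x$ and vectors $u_y\in\mathbb R^d$ with
$$\langle a_x,u_y\rangle=h_x\qquad(x\in C_y).\tag{1}$$
It is *convex* if $\langle a_x,u_y\rangle<h_x$ whenever $x\notin C_y$. A *stress* is a matrix $\Delta$ that vanishes wherever $\beta$ does and satisfies $\Delta\mathbf1=0$ and $a\Delta=0$. Stresses are the linear dependencies among the equations (1). We call $a$ *stress-free* if zero is its only stress. The following is a standard use of linear programming duality.

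**Lemma 8** (Criterion)**.** *The matrix $a$ identifies $\beta$ if and only if it is stress-free and has a convex lifting.*

*Proof.* The orthogonal complement of $S=\{\Delta:\Delta\mathbf1=0,\ a\Delta=0\}$ consists of the matrices $(h_x-\langle a_x,u_y\rangle)$. Pairing such a matrix from a convex lifting with $\Delta\in S\cap\Omega$ shows that $\Delta$ is a stress. This proves sufficiency.

Conversely, suppose $S\cap\Omega=\{0\}$. Then $a$ is stress-free, and the projection of $S$ to the coordinates with $x\notin C_y$ contains no nonzero nonnegative vector. By Stiemke's lemma, some strictly positive vector is orthogonal to this projection. Extended by zeros, it gives a convex lifting. □

In general position, a stress vanishes on every column with $|C_y|\le d$. In a $d$-sparse link, every repeated support is this small. Equal supports can also share the same $u_y$. When proving $\nu\le d$ for a $d$-sparse link, we may therefore delete repeated supports.

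We use Whiteley's theorem [10] in this form: *if $d\ge2$ and $e(T)\le d(|T|-1)$ for all nonempty $T$, then $a_x=(1,p_x)$ is stress-free for generic points $p_x$.* He also shows that the strict counts allow the $u_y$ to be distinct. We need them to be affinely independent in small groups.

**Lemma 9** (Generic liftings)**.** *Let $(C_y)$ be a $d$-sparse family of different nonempty sets, with $d\ge2$, and let $2\le s\le d+1$. Suppose that for $3\le t\le s$, no $t$ of the sets have more than $d+1-t$ types in common. Then some stress-free $a$ in general position has a lifting in which any $s$ or fewer of the $u_y$ are affinely independent.*

*Proof.* Given $y\ne y'$, add a new type to $C_y$ and $C_{y'}$ only. The weak counts still hold. By Whiteley's theorem, for generic $a$ the equation $\langle a_{\rm new},u_y-u_{y'}\rangle=0$ does not follow from (1). A generic lifting of a generic $a$ therefore has distinct $u_y$.

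Consider all triples $(a,h,u)$ satisfying (1), with $a$ stress-free and in general position and with distinct $u_y$. The equations have independent differentials, so these triples form a nonempty manifold whose tangent space is given by linearizing (1). Choose a point that maximizes the number of affinely independent subsets of the $u_y$. The same subsets are independent at all nearby points.

Suppose a smallest dependent set $T$ has size $t\le s$. Then $t\ge3$. Let $F$ be the affine hull of its points, and let $E$ be the space of vectors perpendicular to $F$. Thus $\dim F=t-2$ and $\dim E=d+2-t<d$. Write the dependency as $\sum c_yu_y=0$ and $\sum c_y=0$, where $c$ has support $T$. After normalization, $c$ varies smoothly near our point. Differentiating gives
$$\Big\langle b,\sum_yc_y\dot u_y\Big\rangle=0$$
for every tangent vector and every $b\in E$. This functional is therefore a combination of the linearized equations. Comparing coefficients of $\dot h$, $\dot a$ and $\dot u$, we obtain numbers $\omega_{xy}$, zero unless $x\in C_y$, with
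$$\sum_y\omega_{xy}=0,\qquad\sum_y\omega_{xy}u_y=0,\qquad\sum_x\omega_{xy}a_x=c_yb.\tag2$$

Let $f$ be any affine function vanishing on $F$. By (2), the matrix $(\omega_{xy}f(u_y))$ is a stress, so it is zero. Hence $\omega_{xy}\neq0$ implies $u_y\in F$. Each nonzero row of $\omega$ is thus an affine dependency among points of $F$. By minimality of $t$, those points span $F$. Since $\langle a_x,\cdot\rangle$ equals $h_x$ on them, $a_x\in E$.

Let $Z=\{x:a_x\in E\}$. These vectors are independent, because $a$ is in general position and $\dim E<d$. By the last equation of (2), their span contains every $b\in E$. So $|Z|=d+2-t$. Now take $b=\sum_{x\in Z}a_x$. The same equation forces $\omega_{xy}=c_y$ for all $x\in Z$. Therefore $Z\subseteq C_y$ for every $y\in T$, contrary to the hypothesis. □

The next lemma transfers independence from one lifting to a neighborhood of another. Placing points and planes one at a time is an idea of Steinitz [12].

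**Lemma 10** (Interpolation)**.** *Suppose we have, in $\mathbb R^d$, a convex lifting of a configuration and a lifting of a stress-free matrix. Suppose the types and labels can be listed in one sequence so that, in both liftings:*

- *for each type $x$, the $u_y$ of the earlier labels with $x\in C_y$ are affinely independent;*
- *for each label $y$, the $a_x$ of the earlier types in $C_y$ are linearly independent.*

*Then $\nu(\beta)\le d$.*

*Proof.* Each item has a coordinate vector $z$, either $(a_x,h_x)$ or $u_y$, with values $z^0$ and $z^1$ in the two liftings. Its equations (1) with earlier items form a linear system $Az=g$, which has full row rank in both liftings. Following the sequence, define
$$z(r)=w-A^T(AA^T)^{-1}(Aw-g),\qquad w=(1-r)z^0+rz^1,$$
where $A$ and $g$ are computed from the earlier items at $r$. By induction, $z(r)$ is rational in $r$, is defined at $0$ and $1$, and equals $z^0$ and $z^1$ there. It satisfies (1) wherever it is defined.

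Some minor certifying independence of (1) is nonzero at $r=1$, and hence at all but finitely many $r$. Convexity and the half-space condition persist for small $r$. Apply Lemma 8. □

## B Proofs

**Lemma 1** (Collapse of the intervals)**.**

*Proof.* Openness was shown in Appendix A. Up to a constant, minus the log likelihood is
$$\Lambda(\theta)=nD(\hat p^{X}\|p_\theta^{X})+mD(\hat p^{Y}\|p_\theta^{Y}),$$
where $\hat p^X,\hat p^Y$ are the empirical tables of $(L,X)$ and $(L,Y)$. At the true parameter, $\Lambda=O_P(1)$. So $\Lambda\le O_P(1)+\log(n+m)$ throughout $\hat\Theta$. By Pinsker's inequality and positivity of $\pi$, both $\|\alpha'-\alpha\|$ and $\|\alpha'\beta'-\alpha\beta\|$ are $O_P(\sqrt{\log n/n})$ uniformly on $\hat\Theta$, in Frobenius norm.

If $\alpha$ identifies $\beta$, let $\mu>0$ be the minimum of $\|\alpha\Delta\|$ over unit $\Delta\in\Omega$. Since $\beta'-\beta\in\Omega$,
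$$\mu\|\beta'-\beta\|\le\|\alpha\beta'-\alpha\beta\|\le\|\alpha'\beta'-\alpha\beta\|+\sqrt{N_X}\,\|\alpha'-\alpha\|.$$
Otherwise, fix $\beta'\ne\beta$ with $\alpha\beta'=\alpha\beta$. Both parameters have $\Lambda=O_P(1)$, so both lie in $\hat\Theta$ with probability tending to one. □

**Lemma 2** (Counting bound)**.**

*Proof.* Suppose $a$ identifies $\beta$. The equations (1) for labels in $T$ are independent, so their solution space has dimension $d|T|-e(T)$. The solutions with all $u_y$ equal account for $d$ dimensions. If $T$ has two different supports, a convex lifting gives one more. Thus $\beta$ is $d$-sparse.

If $d=1$, take $a_x=1$. A convex lifting then has all $h_x$ and $u_y$ equal, so every support contains every type. This contradicts 1-sparsity, since $N_X,N_Y\ge2$. □

**Theorem 3** (Two and three experiments)**.**

*Proof.* **Necessity.** Take $a_x=(1,p_x)$ in general position with a convex lifting. Every point $(p_x,h_x)$ lies on the lower convex hull of these points, and each support is the set of types on one face of this hull. Its faces project to a polyhedral subdivision in $\mathbb R^{d-1}$. For $d=2$ this gives the required ordering, and Lemma 2 excludes repeated large supports.

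For $d=3$, Lemma 2 gives sparsity, so different supports share at most two types. Every type retained in $\Gamma$ is therefore a vertex of the subdivision, and every edge between types is an edge of it. Different large supports give different convex polygons. Placing $z_C$ inside the polygon of $C$ embeds $\Gamma$.

**Sufficiency for two experiments.** Put the types on a line in the given order. Choose convex heights that bend exactly at the types not interior to any support. This gives a convex lifting. A nonzero column of a stress has at least three nonzero entries. One of them belongs to a type interior to the support. That type has only one label, so its row cannot sum to zero. Lemma 8 applies.

**Sufficiency for three experiments.** Delete repeated supports. We verify the hypotheses of Lemma 10.

*A convex lifting.* Extend the planar embedding to a triangulation of the sphere in which $\Gamma$ is a proper induced subcomplex. Stellarly subdivide each triangle and then each edge $\sigma\notin\Gamma$, at a new vertex $v_\sigma$. The neighbors of $z_C$ are now the retained types of $C$ and the $v_\sigma$ with $z_C\in\sigma$. Two facts follow.

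- Two adjacent neighbors of $z_C$ span a triangle with $z_C$. For two types, this holds by the definition of $\Gamma$. A type $x$ is adjacent to $v_\sigma$ only if $x\in\sigma$, and $v_\sigma$ is adjacent to $v_{\sigma'}$ only if $\sigma,\sigma'$ are nested. In both cases the subdivision creates the triangle.
- Different $z_C,z_{C'}$ have only the types of $C\cap C'$ as common neighbors, because no $\sigma$ contains both. There are at most two such types. If there are two, they span an edge of both stars.

Merge the star of each $z_C$ into one polygon. By the two facts, any two faces now meet in nothing, a vertex or an edge. (A remaining triangle with three vertices on one star would force the whole triangulation to have only four vertices.) By Steinitz's theorem [12], such a decomposition of the sphere is the boundary of a convex 3-polytope.

Some face is not a merged star, since part of each subdivided triangle avoids every $z_C$. Apply a projective transformation making that face the only upper facet and all others lower facets. Place each discarded type at a generic interior point of the facet of its support. Write the position of each type as $(p_x,h_x)$. Each support is now exactly the set of types on a lower face, so we have a convex lifting. Any three or fewer types in a support have independent vectors $a_x=(1,p_x)$.

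The vectors $u_y$ are distinct, and those of any three large supports are affinely independent. Otherwise one would lie between the other two, and its support would be the intersection of theirs, which has at most two types.

*A stress-free lifting.* Three large supports cannot share two types, since $\Gamma$ would have three triangles on one edge. Apply Lemma 9 to the large supports with $d=s=3$. For each other label, choose $u_y$ by solving its at most two independent equations. General position ensures that these labels add no stress.

*The sequence.* The incidence graph between types and large supports is a subgraph of $\Gamma$ with leaves attached. It is planar and bipartite, so every nonempty subgraph has a vertex of degree at most three. Remove such vertices one at a time and reverse the order. Each item then has at most three earlier neighbors. Put the remaining labels last. Lemma 10 applies.

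**Running time.** The function $d(|T|-1)-e(T)$ is submodular. To test sparsity, minimize it over the sets containing each pair of labels with different supports, and check that repeated supports have at most $d$ types. Planarity of 2-complexes is testable in polynomial time [18]. For part 1, form the incidence graph between the different supports with at least two types and the types lying in two different supports. The ordering exists exactly when this graph is a disjoint union of paths. □

**Theorem 4** (Few labels per type)**.**

*Proof.* Necessity is Lemma 2. For sufficiency, delete repeated supports and use the classical moment curve. Choose distinct reals $r_y$ and put $u_y=(r_y,r_y^2,\dots,r_y^d)$. For a type $x$ with label set $S_x$, define $a_x$ and $h_x$ by
$$h_x-\langle a_x,(r,r^2,\dots,r^d)\rangle=(1+r^2)^{s-|S_x|}\prod_{y\in S_x}(r-r_y)^2.$$
This is a convex lifting. Coordinate $2s$ of every $a_x$ equals $-1$, so $a$ is a configuration. Any $s$ or fewer of the $u_y$ are affinely independent. Lemma 9 gives a lifting of a stress-free matrix with the same property. Apply Lemma 10 with all labels listed first.

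Different supports share at most $\kappa-1$ types. The assumption on common types therefore holds whenever $d\ge\kappa+s-2$, which gives the last claim. □

**Corollary 5** (Pairwise confusions)**.**

*Proof.* The first claim is Theorem 4 with $s=2$. Without parallel edges, two labels share at most one type, so $\Gamma$ is a graph. It arises from the confusion graph by subdividing edges, adding or deleting leaves, and suppressing vertices of degree two. These operations do not affect planarity. Finally, $e(T)$ is the number of edges inside $T$. In a simple planar graph this is less than $3(|T|-1)$ when $|T|\ge2$, so planarity implies 3-sparsity. □

**Theorem 6** (Hardness from four experiments)**.**

*Proof.* We need some terminology. A subdivision $K'$ of a simplicial complex $K$ is *coherent* if some continuous function is convex on each simplex of $K$, with the simplices of $K'$ as its domains of linearity there. A triangulation of a convex polytope is *regular* if it has such a function that is convex on the whole polytope. Call a complex *liftable* if it is isomorphic to a subcomplex of a regular triangulation in $\mathbb R^3$.

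We use Lemma 11 below and these standard facts [16, 19]. Iterated stellar subdivisions, including iterated derived subdivisions $\mathrm{sd}^jK$, are coherent. A coherent subdivision of a regular triangulation is regular. A coherent subdivision of $K$ is coherent over any intermediate subdivision. All topological constructions are piecewise linear.

We reduce from an NP-complete problem [20]: given clauses of three distinct variables each, assign signs $\epsilon_k=\pm1$ to the variables so that no clause has three equal signs. Each sign will be the orientation of a solid. Each clause will express the sum of its signs as the linking number of two triangles.

**The construction.** A *clause piece* consists of:

- an oriented disc $D$, with three marked points on its boundary $H$;
- three disjoint balls $B_i$, each meeting $D$ in a disc that is interior to $D$ and cuts $B_i$ in half;
- an oriented simple closed curve $J$ that meets each $B_i$ in an arc of $\partial B_i$. It meets $D$ only at one marked point $v_i$ of each arc, where it passes from one half of $B_i$ to the other.

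Orient $B_i$ so that this crossing is positive. On the boundary of the second half choose a square, called a *port*, away from $D$ and $J$. The marked points cut $J\cup H$ into six arcs.

Draw the instance on a square grid of polynomial size. Each clause occupies one cell. Each variable is a tree of paths through cells, ending at different sides of its clause cells from those used by other variables. Different trees meet only in crossings inside cells. Thicken tree $k$ to a narrow region $R_k$ and form the solid $R_k\times[-\delta,\delta]$. Take these solids as disjoint spaces and glue their square ends to the corresponding ports, with consistent orientations. Call the result $W$. Triangulate it cell by cell from a fixed finite list of pieces, with no two marked points adjacent. This gives a complex $K_0$ of polynomial size and bounded vertex degree.

For any subdivision $K$ of $K_0$, form $K^+$ as follows. For each of the six arcs in each clause, add an edge joining its ends, and cone the resulting cycle from a new vertex. The added edges of a clause form two 3-cycles, $\bar J$ and $\bar H$.

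Let $K^*=(\mathrm{sd}^jK_0)^+$, where $j$ is an absolute constant fixed below. The types of our link are the vertices of $K^*$ and $d-4$ extra types. Each simplex gives a label, whose support consists of its vertices and all the extra types. Rows are uniform on their nonzero entries.

**If $\nu\le d$, the instance has a solution.** Take an identifying configuration in general position and a convex lifting. Subtract one fixed $u_y$ from all of them, adjusting $h$. Then $h$ vanishes on the extra types, and every $u_y$ annihilates their vectors. Pass to the quotient by those vectors. We obtain a convex lifting of vectors $\bar a_x\in\mathbb R^4$ in general position.

Suppose $\sum_{x\in\sigma}\lambda_x\bar a_x=\sum_{x\in\sigma'}\lambda'_x\bar a_x$ for simplices $\sigma,\sigma'$ and nonnegative coefficients. Pairing with $u_\sigma$ gives $\sum\lambda_xh_x\le\sum\lambda'_xh_x$. Pairing with $u_{\sigma'}$ gives the reverse inequality. Equality forces $\lambda'$ to be supported in $\sigma$, and then $\lambda=\lambda'$. Radial projection therefore embeds $K^*$ in $S^3$ with geodesic simplices.

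Let $\epsilon_k$ be the orientation sign of this embedding on the solid of variable $k$. The balls glued to that solid have the same sign. In a clause, the added cones give disjoint homologies from $J$ to $\bar J$ and from $H$ to $\bar H$. Numbering its variables $1,2,3$, we get
$$\mathrm{lk}(\bar J,\bar H)=\mathrm{lk}(J,H)=J\cdot D=\epsilon_1+\epsilon_2+\epsilon_3.$$
The triangle $\bar H$ bounds a disc in a great 2-sphere. The triangle $\bar J$ either misses that sphere or crosses it twice in opposite directions. Hence $|\mathrm{lk}(\bar J,\bar H)|\le1$, and the three signs are not all equal.

**If the instance has a solution, $\nu\le d$.** It suffices to show that $K^*$ is liftable. The regular triangulation then gives a convex lifting in $\mathbb R^4$. Give the extra types new coordinate vectors and height zero. Each support has independent vectors, so there is no stress, and Lemma 8 applies.

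*Step 1: a regular triangulation containing the triangles.* Thicken the grid cells to cubes symmetric about the plane of the grid. Take the second barycentric subdivision, which is regular. In each clause cube, replace an interior tetrahedron by a Schlegel diagram of the 4-polytope whose boundary is the join $\bar J*\bar H$. This is a coherent subdivision.

For each of the six edges of $\bar J\cup\bar H$ in turn, stellarly subdivide the tetrahedra and then the triangles containing it. The closed stars of these edges become balls, called *spindles*, that meet only at their tips. Repeat this once, so that each final spindle lies, apart from its tips, in the interior of a fatter one. Let $M$ be the subcomplex of the whole triangulation consisting of simplices that contain none of these edges.

*Step 2: an embedding of $W$ in $|M|$.* Embed the solid of variable $k$ by $(q,z)\mapsto(q,\epsilon_kz+g_k(q))$. Here $g_k$ vanishes except near crossings, where a fixed bump lifts one solid over the other.

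In a clause cube, the cone over $\bar H$ from a vertex $w$ of $\bar J$ is a disc crossed by $\bar J$ at $w$. Remove its three triangles containing the edges of $\bar H$. This leaves a disc $D_0\subset|M|$ bounded by a hexagon $H$. Also choose one triangle containing each edge of $\bar J$. Their other sides form a hexagon $J\subset|M|$. Call these six triangles *fins*.

Join $D_0$ by a thin tube to the boundary of the fatter spindle around the edge of $\bar J$ opposite $w$. The tube can otherwise avoid $D_0$ and the spindles: their union has the homotopy type of a graph, so by Alexander duality it does not separate the cube. We obtain a disc $D$ bounded by $H$. The curve $J$ crosses it at the three vertices of $\bar J$, with opposite signs at the two vertices other than $w$. By cyclically naming these vertices $v_1,v_2,v_3$ and choosing the orientation of $D$, we can match any three signs that are not all equal.

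A small sphere about $v_i$ meets $D$ in a circle, and meets two spindles in discs on opposite sides of that circle. Each disc has one point of $J$ on its boundary. Join these points by a narrow strip that crosses the circle once and otherwise avoids the discs. Cone the strip from $v_i$, and extend its second half by a thin tube to the required square on the side of the cube. The tubes can be made disjoint, again because the complement is connected. These are the balls $B_i$.

The orientation of $B_i$ is the crossing sign at $v_i$, which is the sign of its variable. By the disc theorem [21], its parametrization can therefore be chosen to agree on the port with that of the adjoining solid. Fix one such construction for each of the finitely many arrangements of ports and signs. We have embedded $W$ in $|M|$, using one of finitely many maps in each cube.

*Step 3: a triangulation independent of the solution.* Cut $K_0$ into simplices that are mapped affinely into simplices of $M$, using boundedly many per cube. By Lemma 11(b), boundedly many derived subdivisions of $M$ make all their images subcomplexes. This induces a subdivision $K'$ of $K_0$ with boundedly many pieces per simplex. By Lemma 11(a), $(K')^+$ is liftable, with the subdivided fins as its added cones.

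Now apply Lemma 11(b) to $K_0$, using the affine functions that define the walls of $K'$ in each simplex. For an absolute constant $j$, some $j$-fold derived subdivision $K''$ of $K_0$ refines $K'$. It is coherent over $K_0$, hence over $K'$. Extending its function by zero at the new cone vertices shows that $(K'')^+$ is coherent over $(K')^+$. By Lemma 11(a), $(K'')^+$ is liftable. All $j$-fold derived subdivisions of $K_0$ are naturally isomorphic, so $(K'')^+\cong K^*$. □

**Theorem 7** (Uncontrolled designs)**.**

*Proof.* Let $\alpha$ be in general position, and suppose $\alpha\Delta=0$ for some nonzero $\Delta\in\Omega$. The nonzero columns of $\Delta$ sum to zero. Choose a minimal set $T$ of them having a linear dependency with positive coefficients. Then $|T|\ge2$, and by minimality these columns have rank $|T|-1$.

Let $Z$ be the set of types at which one of these columns is nonzero. Each type in $Z$ has a negative entry in some column of $T$, so the supports of $T$ cover $Z$. Adding one label for each other type gives $\tau\le|T|+N_X-|Z|$. The columns in $T$ lie in the kernel of the restriction of $\alpha$ to $Z$, so $|T|-1\le|Z|-d$. Together these inequalities give $d\le N_X-\tau+1$.

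Conversely, let $d\le N_X-\tau+1$, and take a cover $T$ of size $\tau$. There is a surjection $f$ from types to $T$ with $x\in C_{f(x)}$. Indeed, if no single support covers everything, each label of $T$ has a type covered by no other label of $T$. Otherwise, take $T$ to consist of a label with full support and any other label, and send exactly one suitable type to the latter. Define
$$\Delta^0_{xy}=\frac{1-\tau\,\mathbf 1\{y=f(x)\}}{|f^{-1}(f(x))|}\qquad(y\in T),$$
with all other columns zero. This matrix has zero row and column sums and rank $\tau-1$. Its left kernel has dimension $N_X-\tau+1\ge d$ and contains $\mathbf1$. So some positive design $\alpha^0$ of rank $d$ satisfies $\alpha^0\Delta^0=0$.

For $\alpha$ near $\alpha^0$, project each column of $\Delta^0$ orthogonally onto $\ker\alpha$. Row sums and zero columns stay zero, and every other entry keeps its strict sign. The result is a nonzero element of $\Omega$ annihilated by $\alpha$. □

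The last lemma was used for Theorem 6. Part (b) is a bounded-degree form of a lemma of Zeeman, quoted as Lemma 3 in [16].

**Lemma 11.**

*(a) Let $K$ be a subcomplex of a regular triangulation $\Sigma$ in $\mathbb R^3$, and let $K'$ be a coherent simplicial subdivision of $K$. Then some regular triangulation contains $K'$, every edge of $\Sigma$ outside $K$, and, for each triangle outside $K$, the cone from an interior point over its subdivided boundary.*

*(b) For every $c$ there is a $j$ with the following property. Suppose each vertex of a complex lies in at most $c$ simplices, and each simplex carries at most $c$ affine functions. Then there is a $j$-fold derived subdivision in which no such function takes both signs on a small simplex in its domain.*

*Proof.* (a) Add all vertices and edges of $\Sigma$ to $K$ and $K'$, leaving the added edges undivided. Stellarly subdivide the tetrahedra and then the triangles outside $K$. Each simplex is now the join of a simplex of $K$ and a simplex on new vertices, where either factor may be empty. Subdivide the first factor according to $K'$. Extend the function $\psi$ of $K'$ by $\psi((1-r)q+rq')=(1-r)\psi(q)$, for $q$ in the first factor and $q'$ in the second. On each join this function is convex, with the new simplices as its domains of linearity. The subdivision is coherent, so the result is regular.

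(b) Color the pairs consisting of a simplex and one of its functions so that pairs of one color have disjoint simplices. The number $j$ of colors can be bounded in terms of $c$. The functions of one color extend to a single function $f$ that is affine on every simplex. Make one derived subdivision per color, choosing the new point of a simplex in $\{f=0\}$ whenever $f$ takes both signs on it. Each new simplex corresponds to a chain of old ones. Its vertices with $f\ne0$ all lie in the largest member of the chain on which $f$ does not take both signs. So $f$ does not take both signs on the new simplex, and later subdivisions preserve this. □
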